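# On the Communication-Optimal ISAC Point Under Isotropic Fading Without Transmitter CSI: Channel Rank Two Forces the Marchenko–Pastur Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In integrated sensing and communication (ISAC), the communication-optimal point $P_{\rm CS}$ is defined by the smallest Cramér–Rao bound (CRB) among all capacity-achieving inputs, and is customarily evaluated at the i.i.d. Gaussian input. A fading channel unknown to the transmitter can have many other capacity-achieving inputs. We ask how much better they can sense. We consider isotropic block fading known only at the receiver, $M$ transmit antennas, block length $T\ge M$, and estimation of a target response matrix with a white Gaussian prior.

For a channel of rank one, we find $P_{\rm CS}$ exactly. Its sensing degrees of freedom (DoF) equal $T-1$, against $T-M$ for the Gaussian input. Our main result is that this gain collapses at rank two. If the rank is at least two with positive probability, no capacity-achieving input senses better than the Gaussian input aided by the pilot energy of 84 channel uses, for any $M$, $T$ and SNR. For $T>M$ the sensing DoF are then at most $T-M+84T/(T-M)$, and for $T=M$ they are zero. As $M$ and $T$ grow proportionally, every capacity-achieving input obeys the Marchenko–Pastur law, although its rows need only be pairwise independent.

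**Index Terms:** Integrated sensing and communication, CRB-rate region, sensing degrees of freedom, capacity-achieving inputs, Marchenko–Pastur law.

## I. Introduction

### A. Background and Related Works

An ISAC transmitter uses one random block $X\in\mathbb C^{M\times T}$ both to carry data and to probe a target. Xiong et al. [1] described the resulting tradeoff by the CRB-rate region. They defined its corner $P_{\rm CS}$ by minimizing the CRB subject to achieving capacity, and evaluated it for a block with independent Gaussian columns. For response matrix estimation, this block loses $M$ of the $T$ available sensing DoF, and its CRB is approximated by a Marchenko–Pastur formula [1, Sec. V-B].

Later work has concentrated on the rest of the boundary. Wang, Wang and Caire studied the support of Pareto-optimal inputs [2], [3]. Khan [4] determined the boundary to order $1/T$, under a regularity condition, for a fixed channel known to the transmitter. In these works the communication-optimal input is Gaussian.

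When the channel fades isotropically and the transmitter does not know it, the Gaussian input still achieves capacity [5], but need not be the only one to do so. Collins and Polyanskiy [6, Th. 6], the closest earlier work, characterized the capacity-achieving inputs of the real-valued channel. Non-Gaussian ones exist whenever the channel rank stays below $\min\{M,T\}$. At rank one, orthogonal designs such as Alamouti's [7] also achieve capacity. At higher rank, the rows of $X$ must be pairwise independent, and all these inputs have the same dispersion.

The minimization defining $P_{\rm CS}$ is therefore a real optimization problem, which to our knowledge has not been studied. Unlike the dispersion, which involves two moments of $XX^{\rm H}$, the CRB depends on the whole spectrum. Extensions of the Marchenko–Pastur theorem [8] such as [9], [10] assume mutually independent columns and do not apply.

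### B. Contribution of This Paper

For isotropic fading known only at the receiver, $T\ge M$, and response matrix estimation with a white Gaussian prior, we prove the following.

- The Gaussian input fails to attain $P_{\rm CS}$ whenever the channel rank stays below $M$ (Proposition 1).
- At rank one, a randomly scaled semi-unitary block attains $P_{\rm CS}$ and loses a single sensing DoF (Theorem 1).
- At rank two or more, the optimal CRB lies between two values of the Marchenko–Pastur formula whose arguments differ by a universal constant (Theorem 2). This is the main result. It bounds the sensing DoF (Corollary 1), and its proof determines the limiting spectrum of every capacity-achieving input (Corollary 2).

Section II sets up the model and Section III states the results. Section IV discusses their scope, and Section V gives examples. The longer proofs are in the appendices.

*Notations.* Logarithms are natural. $G$ is an $M\times T$ matrix with i.i.d. $\mathcal{CN}(0,1)$ entries, and $\overset{d}{=}$ is equality in law. We write $\alpha=T-M$ and $W=XX^{\rm H}$, with eigenvalues $\lambda_1,\dots,\lambda_M$.

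## II. System Model and Performance Metrics

### A. System Model

Let $2\le M\le T$. The transmitted block is $\sqrt{P_{\rm T}}X$, where $\mathbb E\operatorname{tr}W=MT$. The two receivers observe

$$Y_{\rm c}=H_{\rm c}X+Z_{\rm c},\qquad Y_{\rm s}=\sqrt{P_{\rm T}}H_{\rm s}X+Z_{\rm s}.$$

The entries of $Z_{\rm c}$, $Z_{\rm s}$ and $H_{\rm s}\in\mathbb C^{N_{\rm s}\times M}$ are independent circular Gaussians of variances $1$, $\sigma_{\rm s}^2$ and $\sigma_{\rm p}^2$, respectively. The communication SNR is absorbed in $H_{\rm c}$. The sensing receiver knows $X$.

The communication receiver knows $H_{\rm c}$, while $X$ is independent of it. This excludes the per-realization water-filling of [1, Sec. III-C], which needs channel state information (CSI) at the transmitter. We assume that $H_{\rm c}U\overset{d}{=}H_{\rm c}$ for every unitary $U$, and that

$$C=\mathbb E\log\det(I+H_{\rm c}H_{\rm c}^{\rm H})\in(0,\infty).$$

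The *channel rank* $N$ is the largest rank that $H_{\rm c}$ takes with positive probability. For i.i.d. Rayleigh fading with $N_{\rm c}$ receive antennas, $N=\min\{M,N_{\rm c}\}$.

### B. Sensing and Communication Performance Metrics

The rate is $T^{-1}I(X;Y_{\rm c}\mid H_{\rm c})$, and its maximum is $C$. Let $\mathcal C$ be the set of inputs attaining it.

The Miller–Chang CRB of [1, Sec. V-B] equals $\sigma_{\rm s}^2N_{\rm s}/P_{\rm T}$ times

$$\epsilon_X(z)=\mathbb E\operatorname{tr}(W+zI)^{-1},\qquad z=\frac{\sigma_{\rm s}^2}{\sigma_{\rm p}^2P_{\rm T}}.$$

The value $z=0$ denotes the high-SNR limit, which may be infinite. Our objects of study are

$$\epsilon_{\rm CS}(z)=\inf_{X\in\mathcal C}\epsilon_X(z),\qquad \nu_{\rm CS}=\frac{M}{\epsilon_{\rm CS}(0)}.$$

By Lemma 1 below, $\mathbb EW=TI$ on $\mathcal C$. Hence $\nu_{\rm CS}$ is the supremum over $\mathcal C$ of the sensing DoF defined in [1].

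There are two natural benchmarks. The sensing-optimal CRB is $\epsilon_{\min}(z)=M/(T+z)$. The Marchenko–Pastur formula of [1] is the positive root $s(z)$ of

$$zs^2+(\alpha+z)s=M.\tag{1}$$

Equivalently, $s(z)=M\int(Tx+z)^{-1}d\mu_{M/T}(x)$, where $\mu_\beta$ is the Marchenko–Pastur law of ratio $\beta$.

## III. Main Results

### A. The Structure of Communication-Optimal Signals

We start from the complex version of the characterization in [6].

**Lemma 1.** *$X\in\mathcal C$ if and only if $BX\overset{d}{=}BG$ for every deterministic $B\in\mathbb C^{N\times M}$.*

*Proof:* See Appendix A. ∎

**Proposition 1 (Suboptimality of the Gaussian Input).** *Let $z>0$. Then $\epsilon_{\rm CS}(z)<\epsilon_G(z)$ if and only if $N<M$.*

*Proof:* See Appendix A. ∎

It remains to determine how large the improvement is.

### B. Point $P_{\rm CS}$ at Rank One

**Theorem 1.** *Let $N=1$. Let $Q$ be uniform on $\{Q\in\mathbb C^{M\times T}:QQ^{\rm H}=I\}$, and let $\gamma\sim{\rm Gamma}(T,1)$ be independent of $Q$. Then $X=\sqrt\gamma\,Q$ attains $P_{\rm CS}$ for every $z\ge0$, and*

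$$\epsilon_{\rm CS}(z)=\mathbb E\frac{M}{\gamma+z}\le\frac{M}{T-1+z},\qquad \nu_{\rm CS}=T-1.$$

*Proof:* For a unit vector $a$, the row $a^{\rm H}Q$ is uniform on the unit sphere of $\mathbb C^T$. Thus $a^{\rm H}X$ is standard Gaussian, and $X\in\mathcal C$ by Lemma 1. This input has $W=\gamma I$.

Conversely, every input in $\mathcal C$ has $W_{ii}\overset{d}{=}\gamma$, and $[(W+zI)^{-1}]_{ii}\ge(W_{ii}+z)^{-1}$. This proves optimality. The remaining claims follow from $\mathbb E\gamma^{-1}=1/(T-1)$ and the concavity of $r\mapsto r/(1+zr)$. ∎

### C. Point $P_{\rm CS}$ at Rank Two or More

**Theorem 2 (Marchenko–Pastur Rigidity).** *Let $N\ge2$. For every $X\in\mathcal C$ and $z>0$,*

$$\epsilon_X(z)\ge s(z)-21\,|s'(z)|.\tag{2}$$

*Consequently, for every $z\ge0$,*

$$s(z+84)\le\epsilon_{\rm CS}(z)\le\epsilon_G(z)\le s(z).\tag{3}$$

*Proof:* See Appendices B–D. ∎

In particular, $\epsilon_{\rm CS}(z)\ge\epsilon_G(z+84)$. The right side is the CRB of a Gaussian block supplemented by pilots with Gram matrix $84I$, which carry the energy of 84 channel uses.

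**Corollary 1 (Sensing DoF).** *Let $N\ge2$. If $T>M$, then*

$$0\le\nu_{\rm CS}-(T-M)\le\min\Big\{\frac{84\,T}{T-M},\ 84+\sqrt{84M}\Big\}.$$

*If $T=M$, then $\nu_{\rm CS}=0$.*

**Corollary 2 (Limiting Spectrum).** *Let $M,T\to\infty$ with $M/T\to\beta\in(0,1]$ and $N\ge2$. For any sequence of capacity-achieving inputs, the empirical eigenvalue distribution of $W/T$ converges weakly in probability to $\mu_\beta$.*

*Proof of both corollaries:* See Appendix E. ∎

## IV. Discussions

### A. Why Rank Two Suffices

At rank two, each realization of the channel sees at most two of the $M$ spatial dimensions. This does not fix the moments of $W$. For $M=3$, the perturbation in Appendix A already changes $\mathbb E\operatorname{tr}W^3$.

The rigidity comes from determinants. The quantity $\det(W+zI)^{-1}$ is a Gaussian integral over one vector, so rank one fixes its mean. A mean can be supplied by rare blocks, which leaves room for the input of Theorem 1. Rank two also fixes the second moment, for complex $z$ as well. This gives a lower bound on $\mathbb E\log|\det(W+zI)|$ off the negative real axis. That function is harmonic, and the power constraint fixes its behaviour at infinity. Together these facts control its derivative, which is the CRB.

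### B. Other Sensing Tasks

The same threshold appears for general tasks when blocks are long. Let $\widetilde\Phi$ be the linear part of the Fisher information map of [1, Prop. 2]. It is a positive map, and we assume that $J_0=\widetilde\Phi(I)$ is invertible. The sensing DoF of $X\in\mathcal C$ are

$$\nu(X)=\frac{T\operatorname{tr}J_0^{-1}}{\mathbb E\operatorname{tr}\widetilde\Phi(W/T)^{-1}}.$$

**Proposition 2.** *If $N=1$, the input of Theorem 1 has $\nu(X)=T-1$ for every such task. If $N\ge2$, and $M$ and $\widetilde\Phi$ are fixed, then $\sup_{X\in\mathcal C}\nu(X)=\nu(G)+O(T^{-1/2})$ as $T\to\infty$.*

*Proof:* See Appendix F. ∎

### C. Limitations

For $2\le N<M$ we bound $\epsilon_{\rm CS}$ but do not compute it exactly. The constants 21 and 84 are not optimized, and we do not show that a dimension-independent shift in (3) is attainable. All results concern inputs that attain capacity exactly.

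## V. Case Study

### A. Rayleigh Fading With $T=2M$

Letting $z\downarrow0$ in (2) gives $\nu_{\rm CS}\le\alpha/(1-21T/\alpha^2)$ whenever $\alpha^2>21T$. This yields the following sensing DoF under i.i.d. Rayleigh fading.

| $(M,T)$ | Gaussian input | Optimum, $N_{\rm c}\ge2$ | Optimum, $N_{\rm c}=1$ |
|---|---|---|---|
| $(128,256)$ | 128 | at most 191 | 255 |
| $(256,512)$ | 256 | at most 307 | 511 |
| $(1024,2048)$ | 1024 | at most 1068 | 2047 |

### B. Square Blocks

Let $T=M\to\infty$ with $z/T\to z_0>0$. With one receive antenna, Theorem 1 gives $\epsilon_{\rm CS}/\epsilon_{\min}\to1$, so the tradeoff vanishes. With two or more under Rayleigh fading, (3) gives

$$\frac{\epsilon_{\rm CS}}{\epsilon_{\min}}\to\frac{1+z_0}{2}\Big(\sqrt{1+4/z_0}-1\Big).$$

This ratio grows like $z_0^{-1/2}$ at high sensing SNR, and is about $9.6$ at $z_0=0.01$.

## VI. Conclusions

Under isotropic fading without transmitter CSI, the cost of achieving capacity while estimating a response matrix has a threshold at channel rank two. At rank one it is a single sensing DoF. At any higher rank it is the Gaussian cost of $M$ DoF, up to a bounded correction when $M/T$ stays away from one. Finding the optimal input for $2\le N<M$ remains open.

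## Appendix A: Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Let $Q_{Y_{\rm c}|H_{\rm c}}$ be the output law produced by $G$. Isotropy gives $\mathbb E[H_{\rm c}^{\rm H}(I+H_{\rm c}H_{\rm c}^{\rm H})^{-1}H_{\rm c}]=\kappa I$ for a scalar $\kappa$. The formula for the divergence between Gaussian laws then gives

$$I(X;Y_{\rm c}\mid H_{\rm c})=TC+\kappa(\mathbb E\operatorname{tr}W-MT)-\mathbb E\,D(P_{Y_{\rm c}|H_{\rm c}}\Vert Q_{Y_{\rm c}|H_{\rm c}}).$$

The middle term is zero, and the characteristic function of the noise never vanishes. Hence $X\in\mathcal C$ if and only if $HX\overset{d}{=}HG$ for almost every channel realization $H$. This proves sufficiency.

For necessity, isotropy and Fubini's theorem give a matrix $H_0$ of rank $N$ such that $H_0UX\overset{d}{=}H_0UG$ for almost every unitary $U$. By continuity this holds for every $U$. Any $N\times M$ matrix can be written as $B'H_0U$ for suitable $B'$ and $U$. ∎

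*Proof of Proposition 1.* If $N=M$, Lemma 1 forces $X\overset{d}{=}G$.

Let $N<M$. As in [6], we use a polynomial that vanishes on matrices of low rank. Define the real differential operator of order $2M$

$$\mathcal D=\det[\partial/\partial X_{ij}]_{i,j\le M}\ \det[\partial/\partial\bar X_{ij}]_{i,j\le M}.$$

Let $\psi$ be real, smooth and compactly supported. The Fourier transform of $\mathcal D\psi$ contains the squared modulus of an $M\times M$ minor as a factor. It therefore vanishes at all matrices of rank below $M$, including zero. For small $|\eta|$, adding $\eta\mathcal D\psi$ to the density of $G$ thus gives a probability density. It satisfies the condition of Lemma 1, and hence the power constraint.

The CRB changes by $\eta\int\psi\,\mathcal Df$, where $f(X)=\operatorname{tr}(XX^{\rm H}+zI)^{-1}$. The Taylor term of $f$ of degree $2M$ at zero is $(-1)^Mz^{-M-1}\operatorname{tr}W^M$, and

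$$\operatorname{tr}W^M=\sum_{i,j}\prod_{k=1}^MX_{i_kj_k}\bar X_{i_{k+1}j_k},\qquad i_{M+1}=i_1.$$

The operator $\mathcal D$ annihilates a summand unless $i$ and $j$ are both permutations of $\{1,\dots,M\}$. In that case it returns $(-1)^{M-1}$, the sign of an $M$-cycle. So $\mathcal Df(0)=-(M!)^2z^{-M-1}<0$. A nonzero $\psi\ge0$ supported near zero, with small $\eta>0$, strictly lowers the CRB. ∎

## Appendix B: A Determinant Inequality

In Appendices B–E, $N\ge2$ and $X\in\mathcal C$. Put

$$x_-=(\sqrt T-\sqrt M)^2,\qquad A=2\sqrt{MT}.$$

Let $P_k$ be the monic Laguerre polynomials for the weight $w(x)=x^\alpha e^{-x}$ on $(0,\infty)$, and let $n_k=\int P_k^2w$. Denote the zeros of $P_{M-1}$ by $y_1,\dots,y_{M-1}$.

These zeros are the eigenvalues of the Jacobi matrix with diagonal entries $2k+\alpha+1$ for $0\le k\le M-2$ and off-diagonal entries $\sqrt{k(k+\alpha)}$ for $1\le k\le M-2$ [11]. The Gershgorin lower bound for row $k$ is at least

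$$\tfrac12(\sqrt{k+\alpha}-\sqrt k)^2+\tfrac12(\sqrt{k+1+\alpha}-\sqrt{k+1})^2\ge x_-.$$

Together with the trace of the matrix, this gives

$$y_j\ge x_-,\qquad \sum_jy_j=(M-1)(T-1).\tag{4}$$

**Lemma 2.** *For $\zeta\notin(-\infty,0]$,*

$$\mathbb E\left|\frac{\prod_j(y_j+\zeta)}{\det(W+\zeta I)}\right|^2\le\frac1{\operatorname{dist}(\zeta,(-\infty,0])^2}.\tag{5}$$

The Wishart computation below is an instance of the standard orthogonal-polynomial treatment of characteristic polynomials [12].

*Proof:* For $z>0$,

$$D(z):=\det(W+zI)^{-1}=\pi^{-M}\int_{\mathbb C^M}e^{-\|v^{\rm H}X\|^2-z\|v\|^2}dv.\tag{6}$$

By Lemma 1, the joint law of $(v_1^{\rm H}X,v_2^{\rm H}X)$ is the same as for $G$. Hence $\mathbb E[D(z_1)D(z_2)]$ is the same as for $G$ when $z_1,z_2>0$. Both expectations are holomorphic on $(\mathbb C\setminus(-\infty,0])^2$, so they agree there. Taking $z_1=\zeta$ and $z_2=\bar\zeta$ reduces the claim to $X=G$.

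For $X=G$, the eigenvalues have density

$$\frac{\det[P_{k-1}(\lambda_i)]_{i,k\le M}^2\prod_iw(\lambda_i)}{M!\,n_0\cdots n_{M-1}}.$$

By Cramer's rule, replacing $P_{M-1}$ by a function $f$ multiplies the determinant by the divided difference

$$f[\lambda]=\sum_i\frac{f(\lambda_i)}{\prod_{k\ne i}(\lambda_i-\lambda_k)}.$$

Andréief's identity and Hadamard's inequality give

$$\mathbb E|f[\lambda]|^2=\frac{\det\operatorname{Gram}_w(P_0,\dots,P_{M-2},f)}{n_0\cdots n_{M-1}}\le\frac1{n_{M-1}}\int|f|^2w.\tag{7}$$

Take $f(x)=P_{M-1}(x)/(x+\zeta)$. By partial fractions, $|f[\lambda]|$ is the modulus of the ratio in (5). The right side of (7) is at most $\sup_{x\ge0}|x+\zeta|^{-2}$. ∎

Define a linear functional on functions of $x\ge0$ by

$$\mathcal L\varphi=\mathbb E\sum_{i=1}^M\varphi(\lambda_i)-\sum_{j=1}^{M-1}\varphi(y_j).$$

The power constraint and (4) give

$$\mathcal L1=1,\qquad \mathcal Lx=M+T-1,\qquad \mathcal L(x-x_-)=A-1.\tag{8}$$

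Jensen's inequality applied to (5) gives

$$\mathcal L\log|x+\zeta|\ge\log|\operatorname{Im}\zeta|\qquad(\zeta\notin\mathbb R).\tag{9}$$

## Appendix C: From Determinants to the CRB

The next lemma converts (9) into bounds on the real axis. Using Poisson's formula to exploit a one-sided bound of this kind is classical in the theory of entire functions [13].

**Lemma 3.** *Let $0\le x_0\le x_-$, $u=x-x_0$ and $b>x_0$. Then*

$$\mathcal L\log\Big(1+\frac ub\Big)\le\frac{\mathcal Lu}{b},\qquad \mathcal L\frac1{b+u}\ge\frac1b-\frac{\mathcal Lu}{b^2}.\tag{10}$$

*If moreover $x_0=x_-$ and $b\le A$, then*

$$\mathcal L\frac1{b+u}\ge\frac1b-\frac{1.7\sqrt A}{b^{3/2}}.\tag{11}$$

*Proof of (10):* Put $\ell_v(u)=\frac12\log(1+u^2/v^2)\ge0$. Taking $\zeta=iv-x_0$ in (9) shows that $\mathcal L\ell_v\ge0$ for real $v\ne0$. We use the integrals

$$\frac1\pi\int_{\mathbb R}\ell_v(u)\,dv=|u|,\qquad \frac1\pi\int_{\mathbb R}\frac{b\,\ell_v(u)}{b^2+v^2}\,dv=\log\Big(1+\frac{|u|}b\Big),$$

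and the derivative of the second with respect to $b$. Set

$$\varphi_1(u)=\frac ub-\log\Big(1+\frac ub\Big),\qquad \varphi_2(u)=\frac1{b+u}-\frac1b+\frac u{b^2}=\frac{u^2}{b^2(b+u)}.$$

Then $\varphi_k(|u|)=\pi^{-1}\int K_k(v)\ell_v(u)\,dv$, with the nonnegative kernels

$$K_1(v)=\frac1b-\frac b{b^2+v^2},\qquad K_2(v)=\frac1{b^2}+\frac{v^2-b^2}{(b^2+v^2)^2}.$$

Tonelli's theorem, applied to each of the two parts of $\mathcal L$, gives $\mathcal L\varphi_k(|u|)\ge0$.

For $u>-b$ we have $\varphi_k(u)\ge\varphi_k(|u|)$. Equality holds at each $y_j$, because $u\ge0$ there by (4). Hence $\mathcal L\varphi_k(u)\ge0$, which is (10).

*Proof of (11):* Let $c=1/(2\sqrt A)$, $t_1=b^{-1/2}$ and $t_*=x_-^{-1/2}\in(0,\infty]$. Then $2c\le t_1<t_*$. Define

$$h_u(t)=\log\frac{|1+ut^2|\,|t|^2}{2c\,|t-c|},\qquad h(t)=\mathcal Lh_u(t).$$

For $t=c+iv$, write $1+ut^2=t^2(x+\zeta)$ with $\zeta=t^{-2}-x_-$. Since $|\operatorname{Im}\zeta|=2c|v|/|t|^4$, inequality (9) gives

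$$h(c+iv)\ge0\qquad(v\ne0).\tag{12}$$

Now let $t=c+\tau\in(c,t_*)$ be real. The Poisson integral

$$\frac1\pi\int_{\mathbb R}\frac{\tau\log|c+iv-p|}{\tau^2+v^2}\,dv$$

equals $\log|t-p|$ if $\operatorname{Re}p\le c$. For real $p>t$, it equals $\log|t-p|+2\operatorname{artanh}(\tau/(p-c))$.

The function $h_u$ is a constant plus a signed sum of terms $\log|t-p|$. A point $p$ with $\operatorname{Re}p>c$ occurs only when $u<0$, and it is then $p_u=|u|^{-1/2}\ge t_*$. Therefore

$$\frac{h_u(t)}\tau=\frac1\pi\int_{\mathbb R}\frac{h_u(c+iv)}{\tau^2+v^2}\,dv-\mathbf 1_{\{u<0\}}\frac2\tau\operatorname{artanh}\frac\tau{p_u-c}.\tag{13}$$

Apply $\mathcal L$ to (13). Fubini's theorem is justified as follows. The positive part of $h_u(c+iv)$ is at most $\log(1+|u|)$ plus a Poisson-integrable function of $v$. Also, the Poisson integral of $h_u$ is at least $h_u(t)$, which is bounded below over $u\ge-x_-$.

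By (12), the resulting integral is nonincreasing in $\tau$. The subtracted term is nondecreasing in $\tau$. By (4), it receives contributions only from the $\lambda_i$, which have positive weight in $\mathcal L$. Thus $h(t)/(t-c)$ is nonincreasing on $(c,t_*)$, and

$$h'(t_1)\le\frac{h(t_1)}{t_1-c}\le\frac{h(2c)}c.$$

Since $A\ge b>x_-$, (8) and (10) give

$$h(2c)=\mathcal L\log(1+u/A)+\log2\le1+\log2<1.7.$$

On the other hand, $t_1\ge2c$ implies

$$h'(t_1)=\mathcal L\frac{2ut_1}{1+ut_1^2}+\frac2{t_1}-\frac1{t_1-c}\ge2\sqrt b\,\Big(1-b\,\mathcal L\frac1{b+u}\Big).$$

The last three displays prove (11). ∎

## Appendix D: Proof of Theorem 2

Fix $z>0$. Write $s=s(z)$, $b=z+x_-$ and

$$\Delta=(\alpha+z)^2+4Mz=b(b+2A).$$

From (1),

$$\sqrt\Delta=2zs+\alpha+z,\qquad |s'|=\frac{s(1+s)}{\sqrt\Delta}.$$

Since $\sqrt\Delta\ge\alpha+z$, we have $s=2M/(\alpha+z+\sqrt\Delta)\ge M/\sqrt\Delta$, and therefore $1+s\ge T/\sqrt\Delta$. Thus

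$$s(1+s)\ge MT/\Delta.\tag{14}$$

*1) The Laguerre zeros.* Let $r(z)=\sum_j(y_j+z)^{-1}$. The Laguerre differential equation [11] reads

$$z(r'+r^2)+(\alpha+1+z)r=M-1.$$

Put $d=s-r$. Subtracting this equation from (1) and using $r'\le0$ gives

$$d\,[z(s+r)+\alpha+z]\le1+r.$$

If $d>0$, this first implies $zd\le1$. The bracket equals $\sqrt\Delta-zd$, so

$$d\sqrt\Delta\le1+s-d(1-zd)\le1+s.$$

Whatever the sign of $d$, we obtain

$$r\ge s-(1+s)/\sqrt\Delta.\tag{15}$$

*2) Proof of (2).* With $u=x-x_-$ we have $\epsilon_X(z)=r+\mathcal L(b+u)^{-1}$. By (15),

$$\sqrt\Delta\,(s-\epsilon_X(z))\le s+\Theta,\qquad \Theta:=1-\sqrt\Delta\;\mathcal L\frac1{b+u}.$$

Let $q=\sqrt\Delta/b>1$. Then

$$\frac Ab=\frac{q^2-1}2,\qquad \frac{MT}\Delta=\frac{(q^2-1)^2}{16q^2}.$$

If $q\le5/2$, then (8) and (10) give

$$\Theta\le\frac{(q-1)^2(q+2)}2=\frac{8q^2(q+2)}{(q+1)^2}\cdot\frac{MT}\Delta\le8q\,\frac{MT}\Delta\le20\,\frac{MT}\Delta.$$

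If $q>5/2$, then $b<A$. Using (11) and $q\sqrt{q^2-1}\le q^2-\frac12$, we get

$$\Theta\le1-q+\frac{1.7}{\sqrt2}\,q\sqrt{q^2-1}\le1.21q^2-q+0.4.$$

It follows that

$$20(q^2-1)^2-16q^2\Theta\ge0.64q^4+16q^3-46.4q^2+20.$$

The polynomial on the right equals $5$ at $q=5/2$ and increases from there. So $\Theta\le20MT/\Delta$ in both cases. By (14), $s+\Theta\le21s(1+s)$, which proves (2).

*3) The lower bound in (3).* The integral representation of $s$ shows that $z^2|s'(z)|$ is nondecreasing. For $z\ge0$ and $z_1=z+42$,

$$s(z_1)-s(z_1+42)\ge|s'(z_1)|\frac{42z_1}{z_1+42}\ge21|s'(z_1)|.$$

Applying (2) at $z_1$ gives $\epsilon_X(z)\ge\epsilon_X(z_1)\ge s(z+84)$.

*4) The upper bound in (3).* This is the standard loop equation argument (see, e.g., [14]). Let $\rho$ be the Wishart eigenvalue density and $S=\sum_i(\lambda_i+z)^{-1}$. Expanding

$$\sum_i\int\frac\partial{\partial\lambda_i}\Big[\frac{\lambda_i}{\lambda_i+z}\,\rho(\lambda)\Big]d\lambda=0$$

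gives $\mathbb E[zS^2+(\alpha+z)S]=M$. Jensen's inequality and (1) yield $\epsilon_G(z)\le s(z)$. The case $z=0$ follows by monotone convergence. ∎

## Appendix E: Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Let $T>M$. By (1) and (3),

$$\alpha\le\nu_{\rm CS}\le M/s(84)=\alpha+84+84\,s(84).$$

Equation (1) also gives $s(84)\le\min\{M/\alpha,\sqrt{M/84}\}$, and the stated bound follows.

Now let $T=M$. Lemma 1 and (6) give

$$\mathbb ED(z)=\frac1{(M-1)!}\int_0^\infty\frac{t^{M-1}e^{-zt}}{(1+t)^M}\,dt.$$

Hence $-z\,\mathbb ED'(z)\to1/(M-1)!$ as $z\downarrow0$. The second moment of $D(z)$ equals its Wishart value, so (7) with $f(x)=1/(x+z)$ gives $\mathbb ED(z)^2\le1/(zn_{M-1})$. Since $-D'=D\sum_i(\lambda_i+z)^{-1}$, the Cauchy–Schwarz inequality yields

$$\big(z\,\mathbb ED'(z)\big)^2\le\frac M{n_{M-1}}\,\mathbb E\sum_i\frac z{(\lambda_i+z)^2}.$$

If $\mathbb E\sum_i\lambda_i^{-1}$ were finite, the right side would tend to zero by dominated convergence. This contradicts the limit above. Thus $\epsilon_X(0)=\infty$ for every $X\in\mathcal C$. ∎

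*Proof of Corollary 2.* For $z>0$, let

$$g=\log\det(I+W/z)-\sum_j\log(1+y_j/z).$$

Lemma 2 gives $\mathbb Ee^{-2g}\le1$. Lemma 3 with $x_0=0$ gives $\mathbb Eg\le(M+T-1)/z$. Since $|g|\le g+e^{-2g}$,

$$\mathbb E|g|\le1+(M+T-1)/z.$$

This holds for both $X$ and $G$, with the same $y_j$. Let $\hat\mu_X$ be the empirical eigenvalue distribution of $W/T$. Taking $z=aT$ and $z=T$, we find for each $a>0$ that

$$\mathbb E\Big|\int\log\frac{x+a}{x+1}\,d(\hat\mu_X-\hat\mu_G)(x)\Big|=O(1/M).$$

By [8], $\hat\mu_G\to\mu_\beta$ in probability. Every subsequence therefore has a further subsequence along which, almost surely, the integrals against $\hat\mu_X$ converge to those against $\mu_\beta$ for all rational $a>0$.

The integrands vanish at infinity, so any vague limit of $\hat\mu_X$ has the same integrals as $\mu_\beta$. By continuity this holds for all $a>0$. Differentiating in $a$ identifies the Stieltjes transform of the limit with that of $\mu_\beta$. Since $\mu_\beta$ is a probability measure, the convergence is weak. ∎

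## Appendix F: Proof of Proposition 2

For $N=1$, the input of Theorem 1 has $\widetilde\Phi(W/T)=(\gamma/T)J_0$, and $\mathbb E\gamma^{-1}=1/(T-1)$.

Let $N\ge2$, and put $F=J_0^{-1/2}\widetilde\Phi(W/T-I)J_0^{-1/2}$. By polarization, each entry of $F$ is a fixed linear combination of variables $a^{\rm H}Wa/T-1$ with $\|a\|=1$. By Lemma 1, any two such variables have the same joint law as under $G$. Hence $\mathbb EF$ and $\mathbb EF^2$ are constant on $\mathcal C$. Moreover, $\mathbb E\|F\|^k=O(T^{-k/2})$ uniformly on $\mathcal C$ for each fixed $k$.

We may assume that $I+F$ is almost surely invertible, since otherwise $\nu(X)=0$. Then

$$(I+F)^{-1}=I-F+F^2-F^3+F^4(I+F)^{-1},$$

and the last term is positive semidefinite.

For $X=G$, positivity of $\widetilde\Phi$ gives $\|(I+F)^{-1}\|\le T\operatorname{tr}W^{-1}$. This has bounded second moment as $T\to\infty$, because $1/(W^{-1})_{ii}\sim{\rm Gamma}(T-M+1,1)$. The last term therefore has expectation $O(T^{-2})$ under $G$. It follows that, uniformly on $\mathcal C$,

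$$\mathbb E\operatorname{tr}\widetilde\Phi(W/T)^{-1}\ge\mathbb E\operatorname{tr}\widetilde\Phi(GG^{\rm H}/T)^{-1}-O(T^{-3/2}).$$

The expectation on the right tends to $\operatorname{tr}J_0^{-1}>0$, so $\nu(X)\le\nu(G)+O(T^{-1/2})$. Since $G\in\mathcal C$, the claim follows. ∎
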